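# A Short Proof that Random-Start Local Search Eventually Overtakes Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of Jaillet's comparison theorem. Take a finite optimization problem in which some solution cannot reach an optimum without an uphill move. For all large running times, repeated-random-start local search is then more likely to have found an optimum than generalized simulated annealing, provided that the annealing algorithm's probability of going uphill tends to zero and never equals one. The proof shows that the ratio of the two failure probabilities eventually shrinks by a fixed factor in a fixed number of steps. The proviso "never equals one" is used but not stated in the original paper, and an example shows that it cannot simply be dropped. We prove the theorem under a weaker condition, which is also necessary for the clairvoyant version of annealing considered there.

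**Keywords:** Simulated Annealing, Random Restarts, Local Search, Ratio Test

## 1 Introduction

Let $\phi$ be a real function to be minimized over a set $\Omega$ of $n$ solutions. Each solution $\omega$ has a set $\mathcal N(\omega)\subseteq\Omega$ of at most $d$ neighbors. A move to a neighbor is *uphill* if it strictly increases $\phi$. Define

$$\Omega^a=\{\text{solutions from which some global minimum can be reached with no uphill move}\}.$$

This set contains every global minimum. As in Jaillet [5], we assume throughout that $\Omega^a\neq\Omega$.

Theorem 1 of [5] says that restarted local search eventually has at least the success probability of generalized simulated annealing. Related comparisons are due to Ferreira and Žerovnik [1], Fox [3], Jacobson and Yücesan [4] and, for diffusions, Kontoyiannis and Meyn [6]. The full texts of [1, 3, 4] were not consulted for this note, so the comparison of proofs below is with [5].

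The proof in [5] bounds each success probability over the whole run. One bound counts completed descents and the starting points from which every descent is successful. The other is a product over the cooling schedule. The schedule is then cut in two, and the bounds are matched through several auxiliary constants and thresholds.

We bound neither probability over the whole run, and look only at how their ratio changes in a fixed number of steps. The counting of descents, the product over the schedule and the matching of thresholds are then unnecessary. So is any knowledge of where a descent ends, because it is enough that a random start may itself be optimal.

The observation that only an uphill move can enter $\Omega^a$ is Jaillet's, as is the underlying contrast between geometric and slower decay. Conditional probabilities of a first success are also used in [4]. Our last step is d'Alembert's ratio test, as in the standard fact that a long-tailed distribution has a heavier tail than any exponential (see [2]).

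### 1.1 Repeated-random-start local search

The algorithm $\mathcal{RRS}$ works in rounds. A round begins by drawing a solution uniformly from $\Omega$, independently of the past. It then repeatedly scans the neighbors of the current solution and moves to a strictly better one, until there is none. A scan evaluates each neighbor at most once. The rule for choosing among better neighbors is arbitrary.

### 1.2 Generalized simulated annealing

The algorithm $\mathcal{GSA}$ draws one uniform solution and then works in stages. Stage $j$ consists of a finite number $k_j\ge1$ of attempted moves at temperature $T_j$. An attempt from $\omega$ leads to $\omega'\in\mathcal N(\omega)$ with probability $p(\omega,\omega',T_j)$, and stays at $\omega$ with the remaining probability. Thus an attempt in stage $j$ avoids going uphill with probability at least

$$q_j=\min_{\omega\in\Omega}\Big(1-\sum_{\omega'\in\mathcal N(\omega):\ \phi(\omega')>\phi(\omega)}p(\omega,\omega',T_j)\Big).$$

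As in [5], we assume throughout that $q_j\to1$. The classical Metropolis rule, with positive temperatures tending to zero, satisfies this assumption. It also has every $q_j>0$, since it rejects each uphill proposal with positive probability.

### 1.3 Elementary steps and success

Evaluating a neighbor, with or without moving to it, costs one step. Drawing a random solution costs $r\ge1$ steps. An algorithm *succeeds* when it first visits a global minimum. We let both algorithms run forever. During the first $N$ steps they agree with the truncated algorithms $\mathcal A_1(N)$ and $\mathcal A_2(N)$ of [5].

Following [5], we also consider a *clairvoyant* version of $\mathcal{GSA}$, which is credited with success as soon as it visits $\Omega^a$. Put

$$F(N)=P(\mathcal{RRS}\text{ visits no global minimum in its first }N\text{ steps}),$$

$$G(N)=P(\mathcal{GSA}\text{ visits no solution of }\Omega^a\text{ in its first }N\text{ steps}).$$

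The clairvoyant version fails with probability $G(N)$, and the ordinary version fails with probability at least $G(N)$.

## 2 Analysis of the algorithms

Let $L=2r+nd$.

**Lemma 1** *For every $N\geq 0$, we have $F(N+L)\le(1-\frac1n)F(N)$.*

**Proof:** A strict descent visits at most $n$ solutions, so a round lasts at most $r+nd$ steps. The first draw begun after step $N$ is therefore complete by step $N+L$. Whatever happened in the first $N$ steps, this draw is a global minimum with probability at least $1/n$. $\square$

**Lemma 2** *If $N\ge r$ and step $N+1$ belongs to stage $j$, then $q_jG(N)\le G(N+1)\le G(N)$.*

**Proof:** If a move from $\omega$ into $\Omega^a$ is not uphill, then $\omega\in\Omega^a$ by definition. So a run that has avoided $\Omega^a$ for $N$ steps continues to avoid it if step $N+1$ is not uphill, which has conditional probability at least $q_j$. The second inequality holds because the events are nested. $\square$

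**Theorem 1** *Suppose that every $q_j$ is positive or, more generally, that*

$$G(N)>0\quad\text{for all }N. \tag{1}$$

*Then $F(N)/G(N)\to0$. In particular, there is an $N_0$ such that, for all $N\ge N_0$ and for both versions of $\mathcal{GSA}$,*

$$P(\mathcal{RRS}\text{ succeeds within }N\text{ steps})>P(\mathcal{GSA}\text{ succeeds within }N\text{ steps}). \tag{2}$$

**Proof:** We have $G(r)>0$ because $\Omega^a\ne\Omega$, so Lemma 2 gives (1) when every $q_j$ is positive.

Now assume (1). The stages are finite and $q_j\to1$, so Lemma 2 gives $G(N+1)/G(N)\to1$. As $L$ is fixed, $G(N)\le(1+\frac1n)G(N+L)$ for all large $N$. For such $N$, Lemma 1 yields

$$\frac{F(N+L)}{G(N+L)}\le\Big(1-\frac1{n^2}\Big)\frac{F(N)}{G(N)}.$$

Hence $F(N)/G(N)$ tends to zero along each of the $L$ residue classes modulo $L$, and so it tends to zero. Once $F(N)<G(N)$, we have (2). $\square$

The two remarks below concern the hypothesis only, and are not needed for the proof.

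**Remark 1** *For the clairvoyant version, condition (1) is necessary.* At most $\lceil N/r\rceil$ rounds of $\mathcal{RRS}$ begin in the first $N$ steps. With positive probability, the first $\lceil N/r\rceil$ draws all fall outside $\Omega^a$, and their descents then stay outside it. Thus $F(N)>0$ for every $N$. If (1) fails, then $G(N)=0$ for all large $N$, and (2) is strictly reversed. Theorem 1 therefore covers every case in which the conclusion of [5] is true for the clairvoyant version.

**Remark 2** *The statement in [5] needs such a condition, even for the ordinary version.* That statement does not mention positivity. However, inequalities (4) and (5) of its proof together require every $q_j$ to be positive, so (1) is weaker than what is used there.

For a counterexample without positivity, take a path of three solutions $x,y,z$, in this order, with values $0,2,1$. Then $\Omega^a=\{x,y\}$. Let the first stage consist of two attempts, each of which moves from $z$ to $y$, moves from $y$ to $x$, or stays at $x$, with probability one. In later stages, use the Metropolis rule with $T_j\to0$. All the stated assumptions of [5] hold, and $q_1=0$. Ordinary $\mathcal{GSA}$ is certain to visit $x$ within $r+2$ steps, whereas $F(N)>0$ for every $N$.
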